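\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\renewcommand{\t}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{d_{2\to\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Refitted Sparse PCA Needs False Discoveries\\ for Entrywise Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to estimate an $s$-sparse principal subspace is to select variables and then run ordinary PCA on them. This refit is known to be accurate entrywise when the selection is exactly right. We ask what the selection should do when some loadings are too small to be found. We show that it must make false discoveries, and we determine how many. For one component and $n\ge s^2\log p$ observations, there is a rule that selects at most $s$ variables and always gives entrywise error $O(\sqrt{\log(p)/n})$ with high probability. Every rule with at most $(1-\eps)s$ expected false discoveries, or with false discovery rate at most $1-\eps$, has worst-case entrywise error at least of order $\sqrt{s/n}$. It is also essential to use the data twice: a rule that selects $m$ variables on an independent sample has error at least of order $s/\sqrt{mn}$ for large $n$. We match this last bound up to a logarithmic factor for $2s\le m\le s^{3/2}$.
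\end{abstract}

\section{INTRODUCTION}

Principal component analysis (PCA) summarizes observations $X_1,\dots,X_n\in\R^p$ by the leading $k$ eigenvectors of their sample covariance. When $p$ is comparable to $n$ or larger and the eigenvalues are bounded, these eigenvectors are inconsistent \citep{jl}. Consistency is restored if the population eigenvectors involve only $s$ of the variables. The optimal error in spectral norm is then of order $\sqrt{s\log(ep/s)/n}$; see \citet{cmw}, and \citet{vl} for the Frobenius norm. Efficient algorithms are available in the spiked model \citep{ma} and for general covariance matrices \citep{wll,kstz}. When all nonzero loadings are large enough, the support can be recovered exactly \citep{aw,gwl,lv}, a property called \emph{sparsistency}.

Loadings are interpreted one variable at a time, which calls for bounds on the largest row of the error \citep{ctp}. \citet{as} proved such a bound for the estimator that selects a set of variables and refits PCA on it. If the selection is sparsistent and the eigenvectors are incoherent and well conditioned, their bound is
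\begin{align}
\sqrt{\frac{k\log p}{n}}+\frac{s\log p}{n}. \label{eq:as}
\end{align}
For fixed $k$ and large $n$, this is smaller than the spectral norm error by a factor of about $\sqrt s$.

No algorithm is sparsistent when some loadings lie below the noise level. In this paper we ask which selection rules keep the guarantee \eqref{eq:as} in that case. The obvious candidate keeps the variables that are clearly relevant and drops the others, each of which has a negligible loading. We show that this loses the entire factor $\sqrt s$, and that \eqref{eq:as} can be recovered only by selecting irrelevant variables on purpose. Our results are as follows.
\begin{enumerate}
\item There is a rule that selects at most $s$ variables and attains \eqref{eq:as} with no condition on the size of the loadings (Theorem \ref{thm:upper}).
\item For every rule there is a Gaussian model with two spikes in which, with high probability, either the entrywise error is at least of order $\sqrt{s/n}$, or nearly $s$ or more variables are selected and nearly all of them are false (Theorem \ref{thm:lower}). The number of false discoveries needed therefore has a sharp threshold at $s$ (Corollary \ref{cor}).
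\item A rule that selects on one sample and refits on another needs of order $s^2/\log p$ variables to attain \eqref{eq:as} for large $n$ and $p$ (Theorem \ref{thm:split}).
\end{enumerate}
The mechanism is that the omitted small loadings can add up to a bias in a single retained loading. They cannot be located, but their total effect can be estimated. It can then be cancelled by selecting irrelevant variables whose noise resembles the missing signal.

Section \ref{sec:setup} describes the estimator and our selection rule. Section \ref{sec:main} states the results, Section \ref{sec:disc} compares them with earlier work, and Section \ref{sec:overview} outlines the arguments. Complete proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{2\to\infty}=\max_j\|M_{j\cdot}\|$ for the largest row norm. The $p\times k$ matrices with orthonormal columns form the set $\mathbb O(p,k)$, and $\mathbb O(k)=\mathbb O(k,k)$. For $p\times k$ matrices we set
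\[
\dist(M,M')=\min_{W\in\mathbb O(k)}\|M-M'W\|_{2\to\infty},
\]
which is symmetric and satisfies the triangle inequality. For $S\subseteq\{1,\dots,p\}$, the principal submatrix is $M_{SS}$, the indicator vector is $\one_S$, and $x_S$ is $x$ with the entries outside $S$ set to zero. We identify vectors supported on $S$ with vectors in $\R^S$. Entrywise soft thresholding at level $t$ is $\soft(x,t)$. Throughout,
\[
\tau=\sqrt{\frac{\log p}{n}},\qquad \rho=\sqrt{\frac{k+\log p}{n}}+\frac{s\log p}{n}.
\]
Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters $K$ and $\kappa$ of Section \ref{sec:main}. In the lemmas and proofs, ``with high probability'' means with probability at least $1-p^{-D}$, where any fixed $D$ can be obtained by enlarging the constants.

\section{SELECTION AND REFITTING}\label{sec:setup}

Let $X_1,\dots,X_n$ be i.i.d.\ with mean zero and covariance $\Sigma$, and let $\hat\Sigma=\frac1n\sum_iX_iX_i\t$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$. Its leading eigenvectors form $U\in\mathbb O(p,k)$, and $J$ is the set of nonzero rows of $U$. When $k=1$ we use lower case letters for $U$ and its estimators.

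For a set $S$, the \emph{refit} $\tilde U(S)$ consists of the leading $k$ eigenvectors of $\hat\Sigma_{SS}$, padded with zeros. We put $\tilde U(S)=0$ if $|S|<k$. A \emph{selection rule} is any set $\hat J$ computed from the data, possibly with extra randomness. The estimator $\tilde U(\hat J)$ is Algorithm 1 of \citet{as}. The \emph{false discoveries} are the elements of $\hat J\setminus J$, and the \emph{false discovery rate} is $\E\big[|\hat J\setminus J|/\max\{|\hat J|,1\}\big]$.

To see the effect of missing part of $J$, take $k=1$. The rows in $S$ of the equation $\Sigma u=\lambda_1u$ read
\begin{align}
(\lambda_1I-\Sigma_{SS})u_S=\Sigma_{SS^c}u_{S^c}. \label{eq:omit}
\end{align}
With a single spike, the right side is parallel to $u_S$, so dropping variables only rescales the eigenvector. With a second spike, the right side can have norm of order $\|u_{S^c}\|$ and be concentrated on one or two coordinates.

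Algorithm \ref{alg} addresses this by judging a set through its refit. It uses a pilot estimate $Z\in\R^{p\times k}$, constructed in Appendix \ref{sec:pilot}, which is accurate entrywise but is in general neither sparse nor orthonormal. The constant $C_0$ is sufficiently large in terms of $K$ and $\kappa$.

\begin{algorithm}[h]
\caption{Balanced selection}\label{alg}
\begin{algorithmic}[1]
\Require Observations $X_1,\dots,X_n$, rank $k$, sparsity $s$
\State Compute the pilot $Z$ of Lemma \ref{lem:pilot}.
\State \Return a smallest set $\hat J$ with $|\hat J|\le s$ and $\dist(\tilde U(\hat J),Z)\le 2C_0\rho$, or $\emptyset$ if there is none.
\end{algorithmic}
\end{algorithm}

\section{MAIN RESULTS}\label{sec:main}

The upper bounds use three assumptions. The first is the usual condition for consistency.

\begin{assumption}[Dimensions]\label{a:dim}
We have $1\le k\le s<p$, $p\ge3$, and $s\log p\le cn$ for a sufficiently small $c$.
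\end{assumption}

The second is a tail condition. It does not require independent coordinates in any basis.

\begin{assumption}[Tails]\label{a:tail}
For all $x\in\R^p$, the subgaussian norm of $\ip{X_1}{x}$ is at most $K\|x\|$.
\end{assumption}

The third fixes the scale and the eigengap. It places no upper or lower bound on the nonzero loadings.

\begin{assumption}[Spectrum and Sparsity]\label{a:eig}
We have $1\le\lambda_k\le\lambda_1\le\kappa$, $\lambda_{k+1}\le\lambda_k/2$, and $|J|\le s$.
\end{assumption}

Our first result shows that the refit does not need sparsistency.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a:dim}--\ref{a:eig} hold, and let $\hat J$ be the output of Algorithm \ref{alg}. With probability at least $1-p^{-2}$, we have $|\hat J|\le|J|$ and
\[
\dist(\tilde U(\hat J),U)\le 3C_0\bigg(\sqrt{\frac{k+\log p}{n}}+\frac{s\log p}{n}\bigg).
\]
On the same event, $\hat J=J$ if $\min_{j\in J}\|U_{j\cdot}\|>3C_0\rho$.
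\end{theorem}

When the loadings are small, Theorem \ref{thm:upper} allows all $s$ selected variables to be false. Our main result shows that this cannot be avoided. Let $\mathcal G$ be the set of centered Gaussian laws that satisfy Assumption \ref{a:eig} with $k=1$ and $\kappa=5$.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/2]$ there are $C_\eps,c_\eps>0$ with the following property. Suppose
\[
C_\eps\log p\le s\le p/C_\eps\qquad\text{and}\qquad n\ge s^2\log p .
\]
Let $\hat J$ be any selection rule, and put $f=\sup_{\mathcal G}\E|\hat J\setminus J|$ and $\ell=\log(e+\min\{s/f,p\})\ge1$. Then there is a law in $\mathcal G$ under which, with probability at least $1-\eps$,
\begin{align}
\dist(\tilde u(\hat J),u)\ge c_\eps\sqrt{\frac{s\ell}{n}}
\qquad\text{or}\qquad
|\hat J\setminus J|\ge(1-\eps)\max\{s,|\hat J|\}. \label{eq:dich}
\end{align}
For this law, $\Sigma-I$ is positive semidefinite of rank two and $\|u\|_\infty\le C_\eps/\sqrt s$.
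\end{theorem}

The law in Theorem \ref{thm:lower} is incoherent and has a constant eigengap, as \citet{as} require. Since $\rho\lesssim\tau$ when $k=1$ and $n\ge s^2\log p$, the two theorems determine the exact price of limiting false discoveries.

\begin{corollary}[Sharp Threshold]\label{cor}
Let $s/\log p\to\infty$, $p/s\to\infty$ and $n\ge s^2\log p$. Let the tolerance $t_n$ satisfy $\sqrt{\log(p)/n}\ll t_n\ll\sqrt{s/n}$, and fix $\alpha\in[0,1]$. Then
\[
\sup_{\hat J}\ \inf_{\mathcal G}\ \p\big(\dist(\tilde u(\hat J),u)\le t_n\big)\longrightarrow\alpha,
\]
where the supremum is over rules with $\E|\hat J\setminus J|\le\alpha s$ on $\mathcal G$. The same limit holds for rules with false discovery rate at most $\alpha$ on $\mathcal G$.
\end{corollary}

The false discoveries of Algorithm \ref{alg} help because their noise is present in the sample used for the refit. Call $\hat J$ a \emph{split rule of size $m$} if $|\hat J|\le m$ and $\hat J$ is computed from a second sample of $n$ observations, independent of $\hat\Sigma$.

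\begin{theorem}\label{thm:split}
Let $k=1$ and $n\ge Cm^2\log p$.
\begin{enumerate}
\item[(a)] Suppose $s\le m\le s^2/(C\log p)$ and $p\ge Cm$. For every split rule of size $m$ there is a law in $\mathcal G$ under which, with probability at least $0.9$,
\[
\dist(\tilde u(\hat J),u)\ge c\,\frac{s}{\sqrt{mn}}.
\]
\item[(b)] Suppose $2s\le m\le\min\{s^{3/2},p\}$. There is a split rule of size $m$ such that under Assumptions \ref{a:dim}--\ref{a:eig}, with probability at least $1-p^{-2}$,
\[
\dist(\tilde u(\hat J),u)\lesssim\frac{s\sqrt{\log p}}{\sqrt{mn}}.
\]
Given an initial $s$-sparse estimator with Euclidean error $O(\sqrt s\tau)$, it runs in polynomial time.
\end{enumerate}
\end{theorem}

\section{DISCUSSION}\label{sec:disc}

The error level in Theorem \ref{thm:lower} is exact for the most cautious rules. Suppose that $\hat J\subseteq J$ with probability at least $1-p^{-2}$ on $\mathcal G$. Then $f\le1/p$, and the entrywise error is at least of order $\sqrt{s\log(p)/n}$. The rule $\hat J=\{j:|Z_j|>C_0\rho\}$ is of this kind. It has $\|u_{\hat J^c}\|\lesssim\sqrt s\tau$, so by \eqref{eq:omit} and Facts \ref{f:conc} and \ref{f:dk} its refit attains this order even in Euclidean norm. For such rules an entrywise analysis cannot improve on the Davis--Kahan theorem. The loss comes from the refit, since the thresholded pilot itself has entrywise error $O(\rho)$.

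The closest earlier result is that of \citet{as}. For bounded $\kappa$, Theorem \ref{thm:upper} obtains their bound for the same refit without sparsistency or incoherence, and Theorem \ref{thm:lower} shows what any such extension must give up. \citet{jvdg} obtain asymptotically normal loadings for $k=1$ by debiasing, assuming that the inverse Hessian has sparse columns. Our pilot is a correction of the same type. Their estimator is not a refit, so their results do not address the choice of $\hat J$.

In regression it is known that consistent model selection conflicts with uniformly good risk \citep{yang,lp}. Corollary \ref{cor} gives a conflict of polynomial size under a much weaker requirement, namely a false discovery rate of $0.99$. This is particular to the entrywise loss with correlated variables: in the Gaussian sequence model, false discovery rate control yields asymptotically minimax estimators in Euclidean norm \citep{abdj}. The double selection of \citet{bch} adds variables to protect one regression coefficient, under a second sparsity assumption. \citet{berk} showed that selection can move a coefficient by many standard errors, which is a reason to split the sample as in \citet{wr}. Algorithm \ref{alg} uses this same effect to remove bias. Theorem \ref{thm:split} measures the cost of giving it up: for $n\ge s^4$ and $p\ge s^2$, a split rule needs $m\gtrsim s^2/\log p$ to reach error $O(\tau)$.

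Two questions remain open. Algorithm \ref{alg} searches over subsets, and we do not know a polynomial-time rule with the guarantee of Theorem \ref{thm:upper}. Efficient initial estimators exist when $n\gtrsim s^2\log p$ \citep{wll,jvdg}, so Theorem \ref{thm:split}(b) with $m\asymp s^{3/2}$ reaches the intermediate error $s^{1/4}\tau$ efficiently. We also do not know whether Theorem \ref{thm:split}(a) is tight for $m\gg s^{3/2}$.

\section{OVERVIEW OF THE PROOFS}\label{sec:overview}

Theorem \ref{thm:upper} follows from the triangle inequality once the true support is known to be feasible in Algorithm \ref{alg}. This requires two auxiliary bounds.

\begin{lemma}[Refit on the True Support]\label{lem:oracle}
Under Assumptions \ref{a:dim}--\ref{a:eig}, $\dist(\tilde U(J),U)\lesssim\rho$ with high probability.
\end{lemma}

\begin{lemma}[Pilot]\label{lem:pilot}
Under Assumptions \ref{a:dim}--\ref{a:eig}, there are estimators $V\in\mathbb O(p,k)$, with at most $s$ nonzero rows, and $Z\in\R^{p\times k}$ such that with high probability, for some $W\in\mathbb O(k)$,
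\[
\|V-UW\|\lesssim\sqrt s\tau\qquad\text{and}\qquad\|Z-UW\|_{2\to\infty}\lesssim\rho.
\]
Given $V$, the matrix $Z$ is computed in polynomial time.
\end{lemma}

Both lower bounds use one family of covariance matrices, in which two variables are correlated with the average of a large pool of others. Related designs appear in \citet{berk} and \citet{cg}. Fix $\delta\in(0,1/40]$, a pool size $N$ and a signal level $\nu$, subject to
\begin{align}
\min\{s,\ N/s,\ \nu\}\ge C_\delta,\qquad N+s\le p,\qquad \nu^2\le4\log p,\qquad s\tau\le1, \label{eq:H}
\end{align}
where $C_\delta$ is sufficiently large. Let $a=\lceil\delta s\rceil$, $q=s-a$ and $A=\{1,\dots,a\}$, and let the pool $P$ consist of $N$ indices outside $A$. Define
\[
u_0=\frac{\one_A}{\sqrt a},\qquad \phi=\frac{e_1-e_2}{\sqrt2},\qquad w=\frac{\one_P}{\sqrt N},\qquad \sigma^2=\frac{5}{16n}.
\]
The three vectors are orthonormal. For a hidden set $T\subseteq P$ with $|T|\le q$, put $\theta_T=\nu\sigma\one_T$ and
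\begin{align}
u_T=\sqrt{1-\|\theta_T\|^2}\,u_0+\theta_T,\quad
\zeta_T=\phi+w-\ip{w}{\theta_T}u_T,\quad
\Sigma_T=I+4u_Tu_T\t+\tfrac12\zeta_T\zeta_T\t. \label{eq:family}
\end{align}
The subscript $T$ is a label here. By \eqref{eq:H}, $\|\theta_T\|\le2\sqrt s\tau\le2/\sqrt s$. Since $\zeta_T\perp u_T$ and $\|\zeta_T\|^2\le2$, the leading eigenpair of $\Sigma_T$ is $(5,u_T)$ and the other eigenvalues lie in $[1,2]$. Thus $N(0,\Sigma_T)\in\mathcal G$, with $J=A\cup T$. We write $\p_T$ and $\E_T$ for this model.

The noise carried by variable $j$ of the pool is
\[
\xi_j=\tfrac14e_j\t(\hat\Sigma-\Sigma_T)u_0,
\]
which has standard deviation close to $\sigma$. The key lemma says that a refit is accurate only if the noise it includes balances the signal it omits.

\begin{lemma}[Balance]\label{lem:balance}
Assume \eqref{eq:H}, and let $m\ge s$ satisfy $m\tau^2\le1$. If $A\not\subseteq S$, then $\dist(\tilde u(S),u_T)\ge1/(2\sqrt s)$. With high probability under $\p_T$, all $S\supseteq A$ with $|S|\le m$ satisfy
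\[
\dist(\tilde u(S),u_T)\ge\frac{1}{10\sqrt N}\bigg|\nu\sigma|T\setminus S|-\sum_{j\in S\cap P}\xi_j\bigg|-C(\tau+m\tau^2).
\]
\end{lemma}

The next lemma shows that almost all of $T$ is omitted if $\nu$ is slightly below the selection boundary, which is familiar from the Gaussian sequence model \citep{bnst}.

\begin{lemma}[Few True Discoveries]\label{lem:few}
Assume \eqref{eq:H}. Let $S$ be a selection rule based on $n$ observations, and suppose that for all $T'\subseteq P$ of size $q-1$,
\[
\E_{T'}|S\setminus(A\cup T')|\le N\exp\big(-(1+2\delta)\nu^2/2\big).
\]
If $T$ is a uniformly random subset of $P$ of size $q$ and the data follow $\p_T$, then $\E|S\cap T|\le\delta^2s$.
\end{lemma}

The last lemma bounds the noise that a given number of variables can supply.

\begin{lemma}[Available Noise]\label{lem:noise}
Assume \eqref{eq:H}, and let $1\le b\le s$ be an integer. With $\p_T$-probability at least $1-e^{-b}$, every $Q\subseteq P$ with $|Q|\le b$ satisfies
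\[
\sum_{j\in Q}\xi_j\le(1+\delta)\,\sigma b\sqrt{2\log(e^2N/b)}.
\]
\end{lemma}

When $N/s$ is a large constant, the largest signal that can be hidden and the largest average noise of about $s$ variables are both close to $\sigma\sqrt{2\log(N/s)}$. Each missed variable must therefore be replaced by about one false discovery, which places the threshold at $s$. For a split rule the selected noise has mean zero and cancels nothing, and taking $N$ proportional to $m$ gives Theorem \ref{thm:split}(a).

For Theorem \ref{thm:split}(b), we keep a vector of small $\ell_1$ norm that imitates the unknown small loadings, and we select its largest coordinates. Whenever fresh data reveal a biased loading, we obtain a direction in which to improve the imitation. The number of such steps is bounded by a potential argument of the kind used by \citet{ttv}.

\appendix

\section{Proofs of the Main Results}

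We first derive the theorems from Lemmas \ref{lem:oracle}--\ref{lem:noise}. The lemmas are proved in Appendix \ref{sec:lemmas}, and the standard facts we use are listed in Appendix \ref{sec:facts}.

\subsection{Proof of Theorem \ref{thm:upper}}
By Lemmas \ref{lem:oracle} and \ref{lem:pilot}, we can choose $C_0$ so that with probability at least $1-p^{-2}$, both $\dist(\tilde U(J),U)$ and $\dist(Z,U)$ are at most $C_0\rho$. Then $J$ is feasible in Algorithm \ref{alg}. Hence $|\hat J|\le|J|$ and
\[
\dist(\tilde U(\hat J),U)\le\dist(\tilde U(\hat J),Z)+\dist(Z,U)\le3C_0\rho .
\]
In particular $\|U_{j\cdot}\|\le3C_0\rho$ for every $j\notin\hat J$. If all nonzero rows are longer than this, then $\hat J\supseteq J$, and so $\hat J=J$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Choice of parameters.}
Let $\delta=\eps/20$ and $m=s/\eps$. Let $S=\hat J$ if $|\hat J|\le m$, and $S=\emptyset$ otherwise. On $\mathcal G$, the expected number of false discoveries of $S$ is at most
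\[
\bar f=\min\{\max\{f,s/p\},m\}.
\]
Take $N=Rs$, where the integer $R$ is large in terms of $\eps$, and define $\nu>0$ by
\[
(1+2\delta)\nu^2=2\log(N/\bar f).
\]
Since $N/\bar f=R\max\{\min\{s/f,p\},\eps\}$, for large $R$ we have
\begin{align}
\nu\ge C_\delta,\qquad \nu^2\ge\ell,\qquad 2\log(2e^2R)\le2(1+\delta)\log(R\eps)\le(1+\delta)(1+2\delta)\nu^2. \label{eq:nu}
\end{align}
Now take $C_\eps$ large in terms of $R$. Then $N+s\le p$ and $N/\bar f\le p^2$, so \eqref{eq:H} holds. Also $m\tau^2\le\tau/\eps\le1$.

\medskip\noindent\textbf{A good event.}
By Lemma \ref{lem:few} and Markov's inequality, there is a set $T$ of size $q$ with $\p_T(|S\cap T|>\delta s)\le\delta$. Fix it. The matrix $\Sigma_T$ has the form stated in the theorem, and $\|u_T\|_\infty\le\max\{a^{-1/2},\|\theta_T\|\}\le C_\eps/\sqrt s$.

Let $b=\lfloor(1-\eps+\delta)s\rfloor$, so that $s/2\le b\le s$. With $\p_T$-probability at least $1-2\delta\ge1-\eps$, we have $|S\cap T|\le\delta s$ and the conclusions of Lemmas \ref{lem:balance} and \ref{lem:noise} hold. We work on this event. Since $a\le2\delta s$,
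\begin{align}
|S\cap J|\le3\delta s\qquad\text{and}\qquad|T\setminus S|\ge(1-3\delta)s. \label{eq:counts}
\end{align}
By \eqref{eq:nu} and $(1+\delta)^{3/2}(1+2\delta)^{1/2}\le1+3\delta$, Lemma \ref{lem:noise} gives
\begin{align}
\sum_{j\in Q}\xi_j\le(1+3\delta)\nu\sigma b\qquad\text{for all }Q\subseteq P\text{ with }|Q|\le b. \label{eq:supply}
\end{align}

\noindent\textbf{Conclusion.}
Let $F=|\hat J\setminus J|$. There are three cases.

If $|\hat J|>m$, then $F\ge|\hat J|-s\ge(1-\eps)|\hat J|$, which is the second alternative in \eqref{eq:dich}.

If $|\hat J|\le m$ and $F\ge(1-\eps)s$, then $S=\hat J$, and \eqref{eq:counts} gives $|\hat J|\le F+3\delta s\le(1+6\delta)F$. The second alternative holds again.

Finally, let $|\hat J|\le m$ and $F<(1-\eps)s$. If $A\not\subseteq\hat J$, the error is at least $1/(2\sqrt s)\ge\sqrt s\tau/2$, which suffices because $\ell\le2\log p$. Suppose that $A\subseteq\hat J$. We have $|\hat J\cap P|\le F+\delta s$, so $|\hat J\cap P|\le b$. By \eqref{eq:counts} and \eqref{eq:supply},
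\[
\nu\sigma|T\setminus\hat J|-\sum_{j\in\hat J\cap P}\xi_j
\ge\nu\sigma s\big[1-3\delta-(1+3\delta)(1-\eps+\delta)\big]
\ge\nu\sigma s(\eps-7\delta)\ge\frac{\eps\nu\sigma s}{2}.
\]
Lemma \ref{lem:balance} now yields
\[
\dist(\tilde u(\hat J),u_T)\ge\frac{\eps\nu\sigma\sqrt s}{20\sqrt R}-\frac{2C\tau}{\eps}.
\]
Since $\nu^2\ge\ell\ge1$ and $s\ge C_\eps\log p$, this is at least $c_\eps\sqrt{s\ell/n}$. \qed

\subsection{Proof of Corollary \ref{cor}}
Fix $\eps$. Under either constraint, Markov's inequality shows that the second alternative in \eqref{eq:dich} has probability at most $\alpha/(1-\eps)$. Eventually $t_n<c_\eps\sqrt{s/n}$, so the upper limit is at most $\eps+\alpha/(1-\eps)$. Now let $\eps\to0$. Conversely, run Algorithm \ref{alg} with probability $\alpha$ and return $\emptyset$ otherwise. This rule satisfies both constraints. By Theorem \ref{thm:upper}, it eventually has error at most $t_n$ with probability at least $\alpha(1-p^{-2})$. \qed

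\subsection{Proof of Theorem \ref{thm:split}(a)}
Take $\delta=1/40$, $N=Rm$ and $(1+2\delta)\nu^2=2\log R$, where $R$ is a large absolute integer. Then \eqref{eq:H} holds if the constant $C$ in the theorem is large. Since $|\hat J|\le m=N/R$, Lemma \ref{lem:few} gives a set $T$ of size $q$ such that $|T\setminus\hat J|\ge(1-3\delta)s$ with $\p_T$-probability at least $1-\delta$. Because $\hat J$ is independent of $\hat\Sigma$, Fact \ref{f:conc} gives, with high probability,
\[
\frac{1}{\sqrt N}\bigg|\sum_{j\in\hat J\cap P}\xi_j\bigg|=\frac14\big|w_{\hat J}\t(\hat\Sigma-\Sigma_T)u_0\big|\lesssim\tau .
\]
By Lemma \ref{lem:balance}, with probability at least $0.9$ the error is at least
\[
\min\bigg\{\frac1{2\sqrt s},\ \frac{\nu\sigma s}{20\sqrt{Rm}}-O(\tau)\bigg\}.
\]
Both terms are at least $cs/\sqrt{mn}$, because $mn\ge s^3$ and $s^2/m\ge C\log p$. \qed

\subsection{Proof of Theorem \ref{thm:split}(b)}
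Let $r=s\tau/\sqrt m$ be the target error and let $B=\lceil m/s\rceil$. By assumption $m\tau$ is at most a small constant and $m^2\le s^3$. Hence
\begin{align}
m\tau^2\le\tau\le r,\qquad \sqrt m\,s\tau^2\le r,\qquad \sqrt B\,\tau\le2r,\qquad Br^2\ge s\tau^2. \label{eq:r}
\end{align}

\noindent\textbf{Preliminary estimates.}
Apply Lemma \ref{lem:pilot} to the first half of the selection sample, obtaining $v$ and $z$, and let $\bar\Sigma$ be the sample covariance of that half. Choose the sign of $u$ as in the lemma, and put
\[
\Delta=u-v,\qquad H=\lambda_1I-\Sigma,\qquad\hat H=(v\t\bar\Sigma v)I-\bar\Sigma .
\]
By Lemma \ref{lem:pilot} and Fact \ref{f:conc}, with high probability,
\begin{align}
\|\Delta\|\le C_2\sqrt s\tau,\qquad\|z-u\|_\infty\lesssim\tau,\qquad\max_{|S|\le m+1}\|(\hat H-H)_{SS}\|\lesssim\sqrt m\tau. \label{eq:prelim}
\end{align}
For $S\supseteq\supp(v)$ with $|S|\le m$, let $\mathcal V_S$ be the space of vectors that are supported on $S$ and orthogonal to $v$. For $x\in\mathcal V_S$ we have $\ip xu=\ip x\Delta$, so $x\t Hx\ge\frac12(1-\|\Delta\|^2)\|x\|^2$. The compression of $\hat H$ to $\mathcal V_S$ therefore has an inverse $G_S$ with $\|G_S\|\le3$. Extend $G_S$ by zero on $\mathcal V_S^\perp$ and put $M_S=G_SH-I$, so that $\|M_S\|\le C_3:=3\kappa+1$. Since $\Sigma v=\lambda_1v+H\Delta$ and $G_Sv=0$,
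\begin{align}
v+G_S\Sigma v-u=M_S\Delta. \label{eq:bias}
\end{align}

\noindent\textbf{The error of the refit.}
Let $S$ be such a set, chosen independently of $\hat\Sigma$. With high probability $\|(\hat\Sigma-\Sigma)_{SS}\|\lesssim\sqrt m\tau$. Then $\|(\hat\Sigma_{SS}-\lambda_1I)v\|\lesssim\sqrt m\tau$, and by interlacing the second eigenvalue of $\hat\Sigma_{SS}$ is at most $\lambda_1/2+O(\sqrt m\tau)$. By Fact \ref{f:dk}, the leading eigenpair satisfies, for a suitable sign,
\[
\tilde\lambda=\lambda_1+O(\sqrt m\tau),\qquad\tilde u(S)=\big(1-O(m\tau^2)\big)v+x,\qquad x\in\mathcal V_S,\quad\|x\|\lesssim\sqrt m\tau.
\]
The matrices $\tilde\lambda I-\hat\Sigma_{SS}$ and $\hat H_{SS}$ differ by $O(\sqrt m\tau)$. Applying $G_S$ to $(\tilde\lambda I-\hat\Sigma_{SS})\tilde u(S)=0$ thus gives $\|x-G_S\hat\Sigma v\|\lesssim m\tau^2$. By independence and Fact \ref{f:conc}, $\|G_S(\hat\Sigma-\Sigma)v\|_\infty\lesssim\tau$ with high probability. Together with \eqref{eq:r} and \eqref{eq:bias}, this shows that
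\begin{align}
\|\tilde u(S)-u\|_\infty\le\|M_S\Delta\|_\infty+O(r). \label{eq:refit}
\end{align}
It remains to find a set with $\|M_S\Delta\|_\infty\lesssim r$.

\medskip\noindent\textbf{Candidate sets.}
The vector $\Delta$ is $2s$-sparse and $\ip\Delta v=-\|\Delta\|^2/2$. It therefore lies in the convex set
\[
\mathcal K=\{x:\ \|x\|_1\le2C_2s\tau,\ |\ip xv|\le C_2^2s\tau^2\}.
\]
For $x\in\mathcal K$, let $S=S(x)$ be the union of $\supp(v)$ and the indices of the $m-s$ largest $|x_j|$. Write $x=x_{S^c}+\ip xvv+x'$ with $x'\in\mathcal V_S$. We have $\|x_{S^c}\|\le\|x\|_1/\sqrt{m-s}\lesssim r$ and $|\ip xv|\lesssim r$. Moreover $M_Sx'=G_S(H-\hat H)x'$ has norm $O(\sqrt m\tau\|x\|_1)=O(r)$. Therefore
\begin{align}
\|M_{S(x)}x\|\lesssim r\qquad\text{for all }x\in\mathcal K. \label{eq:self}
\end{align}

\noindent\textbf{The rule.}
Divide the second half of the selection sample into $B$ batches of equal size, with sample covariances $\bar\Sigma_1,\dots,\bar\Sigma_B$. Let $C_4$ be a large constant and start from $x_1=0$. In round $t$, compute
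\[
S_t=S(x_t),\qquad \hat b_t=v+G_{S_t}\bar\Sigma_tv-z .
\]
If $\|\hat b_t\|_\infty\le C_4r$, stop and return $S_t$. Otherwise choose a signed coordinate vector $y\in\{\pm e_1,\dots,\pm e_p\}$ with $\ip y{\hat b_t}>C_4r$, and set
\[
\hat g=\soft\big(\hat HG_{S_t}y-y,\ C\sqrt m\tau\big),\qquad
x_{t+1}=\operatorname{Proj}_{\mathcal K}\Big(x_t+\frac{C_4r}{2C_3^2}\,\hat g\Big).
\]
If no round stops, return $\supp(v)$. Each step takes polynomial time.

The set $S_t$ is independent of batch $t$. By Fact \ref{f:conc}, \eqref{eq:r}, \eqref{eq:prelim} and \eqref{eq:bias}, with high probability
\begin{align}
\|\hat b_t-M_{S_t}\Delta\|_\infty\lesssim\sqrt B\tau\lesssim r\qquad\text{in every round}. \label{eq:test}
\end{align}
If the rule stops, the theorem thus follows from \eqref{eq:refit}.

Suppose that round $t$ does not stop, and let $g=M_{S_t}\t y=HG_{S_t}y-y$. By \eqref{eq:self} and \eqref{eq:test}, $\ip g{\Delta-x_t}\ge C_4r-O(r)$. Applying \eqref{eq:prelim} to the sets $S_t\cup\{j\}$ gives $\|(\hat H-H)G_{S_t}y\|_\infty\le C\sqrt m\tau$. Fact \ref{f:soft} then gives $\|\hat g\|\le\|g\|\le C_3$ and
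\[
|\ip{\hat g-g}{\Delta-x_t}|\lesssim\sqrt m\tau\|\Delta-x_t\|_1\lesssim r.
\]
None of the implied constants depends on $C_4$. For large $C_4$ we obtain $\ip{\hat g}{\Delta-x_t}\ge C_4r/2$. Projection onto $\mathcal K$ does not increase the distance to $\Delta$, so
\[
\|x_{t+1}-\Delta\|^2\le\|x_t-\Delta\|^2-\frac{C_4^2r^2}{4C_3^2}.
\]
Since $\|x_1-\Delta\|^2\le C_2^2s\tau^2\le C_2^2Br^2$, this cannot happen $B$ times if $C_4>2C_2C_3$. \qed

\section{Proofs of Intermediate Lemmas}\label{sec:lemmas}

In the first two proofs we write $\eta=\sqrt s\tau$. It is small by Assumption \ref{a:dim}, and $\eta^2\le\rho$.

\subsection{Proof of Lemma \ref{lem:oracle}}
We use a series expansion as in \citet{ctp2} and \citet{as}. Restrict all matrices to the coordinates in $J$. Then $U$ spans the leading eigenspace of $\Sigma_{JJ}$. With $\Pi=I-UU\t$, the matrix $M=\Pi\Sigma_{JJ}=\Sigma_{JJ}\Pi$ has norm at most $\lambda_k/2$. Let $E=(\hat\Sigma-\Sigma)_{JJ}$, so that $\|E\|\lesssim\eta$ with high probability.

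Write $\tilde U=\tilde U(J)$, and let $\tilde\Lambda$ be the diagonal matrix of its eigenvalues. By Weyl's inequality, $\|\tilde\Lambda^{-1}\|\le1/(0.9\lambda_k)$. The eigenvector equation gives $\Pi\tilde U\tilde\Lambda=M\Pi\tilde U+\Pi E\tilde U$, and iterating yields
\[
\Pi\tilde U=\sum_{h\ge0}M^h\Pi E\tilde U\tilde\Lambda^{-h-1}.
\]
By Fact \ref{f:dk}, there is $W\in\mathbb O(k)$ with $\|\tilde U-UW\|\lesssim\eta$ and $\|U\t\tilde U-W\|\lesssim\eta^2$. Hence, in spectral norm,
\[
\tilde U-UW=\Pi\tilde U+O(\eta^2)=\sum_{h\ge0}M^h\Pi EUW\tilde\Lambda^{-h-1}+O(\eta^2).
\]
Apply Fact \ref{f:conc} with $t=C\log p+h$, and take a union bound over $j$ and $h$. With high probability,
\[
\|e_j\t M^h\Pi EU\|\lesssim(h+1)(\lambda_k/2)^h\sqrt{(k+\log p)/n}\qquad\text{for all }j,h.
\]
Summing the series proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}\label{sec:pilot}
The pilot is a one-step correction in the spirit of \citet{jvdg}. The inverse Hessian is replaced by a power series, which is thresholded after each multiplication as in the iteration of \citet{ma}.

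\medskip\noindent\textbf{Construction.}
Let $\bar h=\lceil4\log n\rceil$. Take disjoint blocks of the sample: block $0$ of size $\lfloor n/2\rfloor$, and block $h$ of size $\lfloor n/(4h^2)\rfloor$ for $1\le h\le\bar h$. Assumption \ref{a:dim} makes $n$ large, so block $h$ has at least $n/(8h^2)$ observations. Let $\hat\Sigma_h$ be the sample covariance of block $h$.

Among the covariance matrices that satisfy Assumption \ref{a:eig}, let $\Sigma'$ minimize $\max_{|S|\le2s}\|(\hat\Sigma_0-\Sigma')_{SS}\|$. Let $V$ consist of its leading $k$ eigenvectors, and put $\hat L=V\t\hat\Sigma_0V$. For each $j$, define
\[
v_1=(I-VV\t)e_j,\qquad y_h=\soft\big(\hat\Sigma_hv_h,\ C_1h^3\tau\|v_h\|\big),\qquad v_{h+1}=(I-VV\t)y_h,
\]
and set
\[
Z_{j\cdot}=V_{j\cdot}+\sum_{h=1}^{\bar h}v_h\t\hat\Sigma_hV\hat L^{-h}.
\]
If $\hat L$ is singular, put $Z=V$.

\medskip\noindent\textbf{The initial estimator.}
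By Fact \ref{f:conc}, with high probability $\|(\Sigma'-\Sigma)_{SS}\|\lesssim\eta$ for all $|S|\le2s$. Let $S$ be the union of the row supports of $U$ and $V$. These matrices span the leading eigenspaces of $\Sigma_{SS}$ and $\Sigma'_{SS}$, so Fact \ref{f:dk} applies. After replacing $U$ by $UW$, the matrices $\Delta=U-V$ and $L=U\t\Sigma U$ satisfy
\[
\|\Delta\|\lesssim\eta,\qquad\|V\t\Delta\|\lesssim\eta^2,\qquad\Sigma U=UL,\qquad\|\hat L-L\|\lesssim\eta .
\]
In particular $\|\hat L^{-1}\|\le1/(0.9\lambda_k)$. The rest of the proof applies to any $V$ computed from block $0$ that has at most $s$ nonzero rows and error $O(\eta)$.

\medskip\noindent\textbf{The correction.}
Both $v_h$ and $V$ are independent of block $h$. Apply Fact \ref{f:conc} with $t=C\log p+h$. For large $C_1$, with high probability, for all $j$ and $h$,
\[
\|(\hat\Sigma_h-\Sigma)v_h\|_\infty\le C_1h^3\tau\|v_h\|,\qquad\|v_h\t(\hat\Sigma_h-\Sigma)V\|\lesssim h^3\rho\|v_h\|.
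\]
By Fact \ref{f:soft}, $\|y_h\|\le\|\Sigma v_h\|$ and $\|y_h-\Sigma v_h\|_\infty\lesssim h^3\tau\|v_h\|$. Since $V\t v_h=0$, we have $U\t v_h=\Delta\t v_h$, and hence
\[
\|v_{h+1}\|\le\|y_h\|\le\|\Sigma v_h\|\le(\lambda_{k+1}+\lambda_1\|\Delta\|)\|v_h\|\le0.6\lambda_k\|v_h\|.
\]
It follows that $\|v_h\|\|\hat L^{-1}\|^{h-1}\le(2/3)^{h-1}$. Next,
\[
v_h\t\Delta L=v_h\t\Sigma U=v_h\t\Sigma V+v_{h+1}\t\Delta+y_h\t VV\t\Delta+(\Sigma v_h-y_h)\t\Delta .
\]
The third term on the right has norm $O(\eta^2\|v_h\|)$. As $\Delta$ has at most $2s$ nonzero rows, the fourth has norm at most $\sqrt{2s}\,\|\Sigma v_h-y_h\|_\infty\|\Delta\|\lesssim h^3\eta^2\|v_h\|$. Replacing $L$ by $\hat L$ on the left costs $O(\eta^2\|v_h\|)$. Therefore
\[
v_h\t\Delta\hat L=v_h\t\hat\Sigma_hV+v_{h+1}\t\Delta+O(h^3\rho\|v_h\|).
\]
Multiply on the right by $\hat L^{-h}$ and sum over $h$. The sum telescopes, and $(2/3)^{\bar h}\le1/n$, so
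\[
v_1\t\Delta=Z_{j\cdot}-V_{j\cdot}+O(\rho).
\]
Finally, $U_{j\cdot}-V_{j\cdot}=v_1\t\Delta+e_j\t VV\t\Delta=v_1\t\Delta+O(\eta^2)$. \qed

\subsection{Proof of Lemma \ref{lem:balance}}
The first claim holds because every entry of $u_T$ in $A$ is at least $1/(2\sqrt s)$.

For the second, let $\Sigma_\emptyset=I+4u_0u_0\t+\frac12(\phi+w)(\phi+w)\t$ and $\bar E=\hat\Sigma-\Sigma_\emptyset$. We have $\|\Sigma_T-\Sigma_\emptyset\|\lesssim\|\theta_T\|\lesssim\sqrt s\tau$. By Fact \ref{f:conc}, with high probability,
\begin{align}
\max_{|S|\le m}\|\bar E_{SS}\|\lesssim\sqrt m\tau\qquad\text{and}\qquad|\phi\t(\hat\Sigma-\Sigma_T)u_0|\lesssim\tau. \label{eq:event}
\end{align}
Fix $S\supseteq A$ with $|S|\le m$, and let $(\tilde\lambda,\tilde u)$ be the leading eigenpair of $\hat\Sigma_{SS}$. The matrix $(\Sigma_\emptyset)_{SS}$ has leading eigenpair $(5,u_0)$, and its other eigenvalues are at most $2$. By Weyl's inequality and Fact \ref{f:dk}, for a suitable sign,
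\[
|\tilde\lambda-5|+\|\tilde u-u_0\|\lesssim\sqrt m\tau .
\]
Put $\omega=\|w_S\|^2\in[0,1]$ and $x=(8-\omega)\phi+w_S$. This vector is supported on $S$, is orthogonal to $u_0$, and has $\ip x{\phi+w}=8$. Thus
\[
(5I-\Sigma_\emptyset)x=4x-4(\phi+w)=(28-4\omega)\phi-4w_{S^c}.
\]
The eigenvector equation gives $x\t\hat\Sigma\tilde u=\tilde\lambda x\t\tilde u$. Also $\ip{w_{S^c}}{\tilde u}=0$ and $x\t\tilde u=O(\sqrt m\tau)$. Consequently,
\begin{align}
(28-4\omega)\ip\phi{\tilde u}=x\t(5I-\Sigma_\emptyset)\tilde u=x\t\bar E\tilde u+(5-\tilde\lambda)x\t\tilde u=x\t\hat\Sigma u_0+O(m\tau^2), \label{eq:lin}
\end{align}
where the last step uses $x\t\Sigma_\emptyset u_0=0$.

We split $x\t\hat\Sigma u_0$ into signal and noise. Let $\beta=\ip w{\theta_T}$ and $\beta_S=\ip{w_S}{\theta_T}$. Then $\ip x{u_T}=\beta_S$, $\ip x{\zeta_T}=8-\beta\beta_S$ and $\ip{\zeta_T}{u_0}=-\beta\ip{u_T}{u_0}$. By \eqref{eq:family},
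\[
x\t\Sigma_Tu_0=\ip{u_T}{u_0}\Big(4\beta_S-\frac\beta2(8-\beta\beta_S)\Big)=-\frac{4\nu\sigma|T\setminus S|}{\sqrt N}+O(\|\theta_T\|^3),
\]
and $\|\theta_T\|^3\lesssim m\tau^2$. By \eqref{eq:event},
\[
x\t(\hat\Sigma-\Sigma_T)u_0=\frac4{\sqrt N}\sum_{j\in S\cap P}\xi_j+O(\tau).
\]
Substitute both into \eqref{eq:lin}. Since $\ip\phi{u_T}=0$ and $\|\phi\|_1=\sqrt2$, we have $\dist(\tilde u,u_T)\ge|\ip\phi{\tilde u}|/\sqrt2$. The lemma follows from $4/(28\sqrt2)\ge1/10$. \qed

\subsection{Proof of Lemma \ref{lem:few}}
Fix $T$ of size $q$ and $j\in T$, and let $T'=T\setminus\{j\}$. In this proof $o(1)$ denotes a scalar, vector or matrix of Euclidean or Frobenius norm $O(s^{-1/2})$. The quantities $\|\theta_T\|$, $\nu\sigma$ and $N^{-1/2}$ are all $o(1)$. From \eqref{eq:family},
\[
u_T=u_0+o(1),\qquad u_T-u_{T'}=\nu\sigma(e_j+o(1)),\qquad\zeta_T-\zeta_{T'}=\nu\sigma\,o(1).
\]
Hence $\Sigma_T-\Sigma_{T'}=4\nu\sigma(e_ju_0\t+u_0e_j\t+o(1))$. The vectors $(\Sigma_{T'}-I)e_j$ and $(\Sigma_{T'}-5I)u_0$ are $o(1)$, and $t\mapsto t^{-1/2}$ is Lipschitz on $[1,5]$. Expanding in an eigenbasis gives $\Sigma_{T'}^{-1/2}e_j=e_j+o(1)$ and $\Sigma_{T'}^{-1/2}u_0=u_0/\sqrt5+o(1)$. Since $4\sigma/\sqrt5=n^{-1/2}$,
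\[
\Gamma:=\Sigma_{T'}^{-1/2}(\Sigma_T-\Sigma_{T'})\Sigma_{T'}^{-1/2}=\frac{\nu}{\sqrt n}\big(e_ju_0\t+u_0e_j\t+o(1)\big).
\]
Its eigenvalues $\gamma_i$ thus satisfy $\sum_i\gamma_i^2=(2+o(1))\nu^2/n$ and $\max_i|\gamma_i|=o(1)$.

Under $\p_T$, the log-likelihood ratio $\mathcal L=\log(d\p_T/d\p_{T'})$ of the $n$ observations is distributed as
\[
\frac12\sum_i\big(\gamma_i\chi^2_{n,i}-n\log(1+\gamma_i)\big),
\]
where the $\chi^2_{n,i}$ are independent chi-squared variables with $n$ degrees of freedom. It has mean $(1+o(1))\nu^2/2$ and variance $(1+o(1))\nu^2$. For $s\ge C_\delta$, Chebyshev's inequality gives $\p_T(\mathcal L>(1+\delta)\nu^2/2)\le32/(\delta\nu)^2$. Therefore
\[
\p_T(j\in S)\le e^{(1+\delta)\nu^2/2}\,\p_{T'}(j\in S)+\frac{32}{\delta^2\nu^2}.
\]
Now let $T$ be uniform and let $j$ be uniform in $T$. Then $T'$ is a uniform subset of size $q-1$, and given $T'$, the index $j$ is uniform on the $N-q+1\ge N/2$ elements of $P\setminus T'$. Averaging and using the hypothesis,
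\[
\frac{\E|S\cap T|}{q}\le2e^{-\delta\nu^2/2}+\frac{32}{\delta^2\nu^2},
\]
which is at most $\delta^2$ when $\nu\ge C_\delta$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
Fix $Q$, and let $Y_i=\ip{\one_Q}{X_i}$ and $Y_i'=\ip{u_0}{X_i}$. Then
\[
\sum_{j\in Q}\xi_j=\frac1{4n}\sum_{i=1}^n(Y_iY_i'-\E Y_iY_i').
\]
We have $|\ip{\one_Q}{u_T}|\le\sqrt b\|\theta_T\|$ and $|\ip{\one_Q}{\zeta_T}|\le b/\sqrt N+\sqrt b\|\theta_T\|^2$. With $\iota=s/N+1/s$, it follows from \eqref{eq:family} that
\[
\Var Y_i\le b(1+O(\iota)),\qquad\Var Y_i'\le5,\qquad(\E Y_iY_i')^2=O(b\iota).
\]
For centered jointly Gaussian variables, $\Var(YY')=\Var Y\Var Y'+(\E YY')^2$. So $\sum_{j\in Q}\xi_j$ has variance at most $b\sigma^2(1+O(\iota))$. It is a centered quadratic form in standard Gaussian variables, and its matrix is block diagonal with norm $O(\sqrt b/n)$.

Apply Fact \ref{f:chaos} with $t=b\log(e^2N/b)$, and note that $t/n\lesssim s\tau^2\le1/s$. With probability at least $1-e^{-t}$,
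\[
\sum_{j\in Q}\xi_j\le\sigma\sqrt{2bt}\,\big(1+O(\iota+s^{-1/2})\big)\le(1+\delta)\sigma\sqrt{2bt}.
\]
There are at most $(eN/b)^b=e^{t-b}$ sets $Q$, and a union bound completes the proof. \qed

\section{Background on Concentration and Perturbation}\label{sec:facts}

The first fact follows from Bernstein's inequality and a net argument \citep[Sections 2.8 and 4.4]{ver}.

\begin{fact}\label{f:conc}
Under Assumption \ref{a:tail}, let $E$ be the sample covariance of $n'$ observations minus $\Sigma$. Let $M_1$ and $M_2$ be fixed matrices with $p$ rows and $d$ columns in total. For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\|M_1\t EM_2\|\lesssim\|M_1\|\|M_2\|\bigg(\sqrt{\frac{d+t}{n'}}+\frac{d+t}{n'}\bigg).
\]
By a union bound, if $m\log p\lesssim n'$, then $\max_{|S|\le m}\|E_{SS}\|\lesssim\sqrt{m\log(p)/n'}$ with high probability.
\end{fact}

The second follows by diagonalization from $\log\E e^{x(\chi_1^2-1)}\le x^2/(1-2|x|)$ for $|x|<1/2$; see \citet[Section 2.4 and Example 2.12]{blm}.

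\begin{fact}\label{f:chaos}
Let $g$ be a standard Gaussian vector, let $M$ be symmetric, and put $Y=g\t Mg-\operatorname{Tr}M$. Then $\p\big(Y>\sqrt{2t\Var Y}+2t\|M\|\big)\le e^{-t}$ for all $t>0$.
\end{fact}

The third collects two forms of the $\sin\Theta$ theorem of \citet{dk}.

\begin{fact}\label{f:dk}
Let $M$ and $M'$ be symmetric, and let $\gamma>0$.
\begin{enumerate}
\item[(i)] Suppose $\lambda_k(M)-\lambda_{k+1}(M)\ge\gamma$. Let $U$ and $V$ consist of leading $k$ eigenvectors of $M$ and $M'$, and let $W$ be an orthogonal polar factor of $U\t V$. Then $\|V-UW\|\le C\|M-M'\|/\gamma$ and
\[
\|U\t V-W\|=\|V\t(UW-V)\|=\tfrac12\|V-UW\|^2.
\]
\item[(ii)] Suppose a unit vector $v$ satisfies $\|(M-\lambda I)v\|\le t<\gamma$, and $\lambda_2(M)\le\lambda-\gamma$. Then $|\lambda_1(M)-\lambda|\le t$, and a leading unit eigenvector of $M$ lies within $\sqrt2\,t/\gamma$ of $v$.
\end{enumerate}
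\end{fact}

The last is checked one coordinate at a time.

\begin{fact}\label{f:soft}
If $\|\hat x-x\|_\infty\le t$, then $\|\soft(\hat x,t)\|\le\|x\|$ and $\|\soft(\hat x,t)-x\|_\infty\le2t$.
\end{fact}

\end{document}
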